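# ENTP Cannot Be Cached: Tight Separations Between Encoder-only and Decoder-only Next Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoder-only Transformer reuses its keys and values, while encoder-only next token prediction (ENTP) recomputes attention at every step. Could a larger decoder or a better cache give the same predictions? We prove that in exact real arithmetic the recomputation is necessary for almost every encoder with $L\ge3$ layers of $H$ heads. At context length $n$, even over a binary vocabulary, a ReLU decoder of any depth and width needs $(L-2)Hn$ heads to match the encoder, unless it has exponentially many parameters. Under the same proviso, every online algorithm needs $(1-o(1))(L-2)Hn^2$ exponentials per token, and the constant is optimal. On real-valued tokens, small decoders with arbitrary piecewise smooth MLPs need $n^{2-o(1)}$ layers. We also prove a nearly linear depth bound at inverse-polynomial error for smooth decoders with polynomially bounded derivatives. All results are unconditional.

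## 1. Introduction

Language models usually predict the next token with causal attention, so the states of earlier tokens never change and can be cached. Ewer et al. (2024) proposed ENTP, which instead runs a bidirectional encoder on the whole prefix at each step. This raises the work per token from order $n$ to order $n^2$.

Their main thesis is that the extra work buys expressive power. They support it with a task that a constant-depth encoder solves and that, under a time–space conjecture, requires $\Omega(n)$ decoder layers. They also ask for an efficient variant of ENTP. Both points depend on whether the quadratic work is necessary. We answer this in the setting of their expressivity theorems, where one model must reproduce the real-valued outputs of another.

**Functions expressible with each architecture.** Given enough width, an encoder reproduces any decoder with twice as many heads. In the other direction the factor is $\Theta(n)$, for almost every choice of encoder weights. A decoder with fewer heads cannot even drive its error to zero.

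**Complexity of ENTP.** We prove a direct-sum theorem for arbitrary algorithms. Distinct prompts cannot share the exponentials in the middle layers of a generic encoder, and each precomputed real number saves at most one forward pass. Quadratic cost per token and cubic cost per sequence are therefore optimal.

**Real-valued tokens.** The quadratic bound survives, up to logarithmic factors, when every smooth function of two variables is a unit-cost operation. As a result, three encoder layers are worth $n^{2-o(1)}$ layers of a small decoder. A variant of the argument gives an explicit error bound.

## 2. Related Work

**Expressive Power of Encoders and Decoders.** Ewer et al. (2024) exhibit one decoder and one encoder that the other architecture cannot realize exactly. Their proofs choose real inputs that cancel the positional embeddings, so they do not apply when positions have their own coordinates.

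The closest unconditional separation is that of Chen, Peng and Wu (2024). In finite precision, they separate encoders of depth $O(\log L)$ from small decoders of depth $L$, for $L$ up to about $\log\log n$. Their task has discrete answers, whereas we compare real-valued predictions, so the results are formally incomparable. To our knowledge, no earlier unconditional bound separates constant-depth softmax encoders from decoders of polynomial depth over a finite vocabulary.

Kozachinskiy et al. (2026) separate masked from unmasked linear attention. Xie et al. (2026) prove lower bounds for looped models whose cache is frozen at the input embeddings. Dooley et al. (2026) derive limits on real-valued Transformers from VC dimension.

**The Cost of Attention.** Conditional lower bounds are known for approximate attention (Alman & Song, 2023) and dynamic attention (van den Brand et al., 2024). Saha et al. (2026) study direct sums over heads and layers in circuits with exponential and logarithm gates; see also arXiv:2612.33089. Their bounds concern one forward pass. Ours hold at constant dimension and allow unlimited precomputation.

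**Methods.** Transcendence degree has been used against algorithms with precomputation since Motzkin and Belaga (see Bürgisser et al., 1997). Counting derivatives to rule out superpositions goes back to Hilbert and Ostrowski (1920). Treating a generic real number as a variable to obtain independence of exponentials is in the spirit of Ax (1971) and Bays et al. (2010).

## 3. Preliminaries

**Encoders.** Fix a context length $n$ and a vocabulary $V=\{1,\dots,q\}$ with $q\ge2$. Let $V^{\le n}$ be the set of nonempty strings of length at most $n$. A prompt $x$ of length $m$ occupies positions $1,\dots,m$, and position $0$ marks the beginning of the sequence. The initial states in $\mathbb R^D$ are $h_0=p_0$ and $h_i=e_{x_i}+p_i$. Each of the $L$ layers applies

$$
h_i\leftarrow h_i+\sum_{\text{heads}}W_O\sum_{j=0}^m \operatorname{softmax}_j\big(\langle W_Qh_i,W_Kh_j\rangle\big)W_Vh_j,
$$

followed by $h_i\leftarrow h_i+W_2\sigma(W_1h_i+c_1)+c_2$. Each layer has $H$ heads of dimension $d$, and $\sigma$ is ReLU, GELU or SiLU. As in the proofs of Ewer et al., the encoder has no layer normalization.

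The output $f_\theta(x)$ is a linear readout of the final $h_m$, such as the log-odds of two candidate next tokens. The vector $\theta$ lists all weights and embeddings. "Almost every" refers to Lebesgue measure. Except in Theorem 6.3, we fix any architecture with $L\ge3$, $D\ge10$ and $d\ge2$, and put

$$
S=(L-2)H,\qquad N_m=S\,m(m+1).
$$

A softmax over $m+1$ scores takes $m$ exponentials after one score is subtracted from the others. So $N_m$ is exactly the number of attention exponentials in layers $2,\dots,L-1$.

**General Transformers.** A decoder restricts row $i$ of each softmax to $j\le i$. The models we compare with $f_\theta$ may have any size, and may replace each MLP by a more general position-wise map.

Call a function *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients. A Transformer is *algebraic* if its position-wise maps are semialgebraic functions of the state and the parameters. This covers ReLU networks of any size, products, division, layer normalization and top-$k$ selection.

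**Programs.** A *program* has $P$ real inputs $\varphi$, called *stored numbers*, and a finite list of gates applied to earlier values.

- A semialgebraic gate of any arity costs $0$.
- An $\exp$ or $\log$ gate costs $1$. We set $\log u=0$ for $u\le0$.
- An $\operatorname{erf}$ gate, as used in GELU, costs $2$.

Given $\mathcal X\subseteq V^{\le n}$, a program with outputs $(C_x)_{x\in\mathcal X}$ *matches* $f_\theta$ on $\mathcal X$ if

$$
\inf_{\varphi\in\mathbb R^P}\ \max_{x\in\mathcal X}|C_x(\varphi)-f_\theta(x)|=0 .
$$

The program and its stored numbers may depend on $\theta$ and $\mathcal X$ in any way. An algebraic decoder architecture is a program whose stored numbers are its parameters. If it fails to match, its error has a positive lower bound over all parameter values.

## 4. Expressive Power of Encoders vs. Decoders

We compare the two architectures by their total number of heads, leaving width free. One direction is cheap.

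**Theorem 4.1.** *Every algebraic decoder with $A$ heads in total is reproduced exactly on $V^{\le n}$ by an algebraic encoder of the same depth with $2A$ heads.*

The other direction costs a factor of $n$.

**Theorem 4.2.** *For almost every $\theta$, every algebraic decoder with $P$ parameters and $A$ heads in total that matches $f_\theta$ on $V^{\le n}$ satisfies*

$$
A\ \ge\ (L-2)H\Big(n-\frac{(n+1)P}{q^n}\Big).
$$

*In particular, $A\ge(L-2)Hn$ whenever $P<q^n/(S(n+1))$. Conversely, if $\sigma$ is ReLU, an algebraic decoder of polynomial size with $LH(n+1)+1$ heads reproduces $f_\theta$ exactly.*

Thus a three-layer, one-head encoder forces a decoder with $H'$ heads per layer to have at least $n/H'$ layers. Width does not help until the decoder is almost as large as a table of all prompts. The proofs are in Appendix A.5.

Theorem 4.1 is consistent with the incomparability result of Ewer et al., because it reserves coordinates for positional information.

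> **Finding 1:** *Turning a decoder into an encoder at most doubles its heads. Turning a generic encoder into a decoder multiplies them by $\Theta(n)$.*

## 5. Time and Space Complexity Lower Bounds

A KV cache is only one way to reuse work. Our main theorem covers all programs.

**Theorem 5.1.** *For almost every $\theta$, the following holds for every $\mathcal X\subseteq V^{\le n}$. Any program with $P$ stored numbers that matches $f_\theta$ on $\mathcal X$ has cost at least*

$$
\sum_{x\in\mathcal X}N_{|x|}\;-\;P\,N_n .
$$

The proof, in Appendices A.1–A.4, varies one encoder weight $\zeta$. The outputs and their derivatives in $\zeta$ contain $\sum_xN_{|x|}$ algebraically independent functions. A unit of program cost accounts for only one of them, and a stored number accounts for at most $N_n$.

**Time Complexity.** Consider an online algorithm that starts with $P$ stored numbers and spends cost at most $t$ per token. Its steps may depend on the tokens read so far, and it may keep everything it computes. Unrolling it over the tree of prompts gives a program of cost at most $t\sum_{m=1}^nq^m$.

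Under weights proportional to $q^m$, the variable $n-m$ is a truncated geometric variable with ratio at most $1/2$. So $m$ has mean at least $n-1$. If the algorithm matches $f_\theta$, Theorem 5.1 and Jensen's inequality give

$$
t\ \ge\ S\,n(n-1)-N_nP/q^n. \tag{1}
$$

This applies to selective recomputation, periodic re-encoding, recurrent layers and decoders with GELU activations.

For ReLU encoders, (1) is asymptotically exact. Cache the numerators and denominators of the first layer, recompute the middle layers, and evaluate one row of the last layer. This costs at most $N_n+H(3n+1)$ per token. The same algorithm has linear cost when $L=2$, so three layers is the threshold.

**Space Complexity.** Fix a prefix of length $n-k$. Let an unbounded computation summarize the prefix and the weights in $P$ real numbers. Apply Theorem 5.1 to the $q^k$ continuations. Their average cost is at least

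$$
N_n(1-P/q^k).
$$

So either the cache holds half as many numbers as there are continuations, or half of the middle-layer work remains. Ewer et al. conjecture a time–space dichotomy of this kind for their task $\operatorname{Count3}$. Here it holds for the encoder's own output.

**Cost on a Corpus.** Take $B$ strings of length $n$ whose first $\lceil n/2\rceil$ tokens distinguish them, and let $\mathcal X$ be the set of their prefixes. Since $\sum_{m=\lceil n/2\rceil}^nm(m+1)\ge n^2(n+1)/4$, computing all predictions costs at least $N_n(Bn/4-P)$. Once the corpus has $8P$ tokens, this is $\Omega(LHn^3)$ per sequence.

**Remark 5.2.** Suppose an algebraic decoder with $A$ heads greedily generates $T$ temporary chain-of-thought tokens before each prediction. Its cost per token is at most $A(T+1)(n+T)$. For fixed $A$ and $P=o(q^n)$, inequality (1) forces $T=\Omega(n)$.

**Table 1.** Resources needed to reproduce almost every ReLU encoder with polynomially many stored numbers.

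| Resource | Lower bound | Upper bound |
|---|---|---|
| Cost per token, any online algorithm | $(1-o(1))Sn^2$ | $(1+o(1))Sn^2$ |
| Heads of an algebraic decoder | $(L-2)Hn$ | $LH(n+1)+1$ |
| Layers of a small decoder, real tokens (Section 6) | $n^{2-o(1)}$ | $O(n^2)$ for $L=3$ |

> **Finding 2:** *No exact caching scheme with polynomially many parameters improves the leading term in the cost of ENTP.*

## 6. Analysis with Real-Valued Tokens

Could different basic operations remove the gap? To answer this, we take real tokens, as in in-context regression, and set $h_i=x_i+p_i$.

### 6.1 Arbitrary Smooth Operations

A *smooth circuit* has affine gates and arbitrary $C^\infty$ gates defined on open sets. If the latter have arities $a_1,a_2,\dots$, its *weight* at order $r$ is

$$
\mathrm{wt}_r=\sum_l\binom{a_l+r}{r}.
$$

**Theorem 6.1.** *Let $k\le n$ and $\binom k\rho\ge n+1$. For almost every $\theta$ and almost every prefix $x_1,\dots,x_{n-k}$, any smooth circuit computing $f_\theta$ on a nonempty open set of values of the last $k$ tokens has*

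$$
\mathrm{wt}_{2\rho}\ge n(n+1).
$$

*The circuit and its gates may depend arbitrarily on $\theta$ and the prefix.*

Take $\rho=\lceil\log_2(n+1)\rceil$ and $k=2\rho$. Then the last $O(\log n)$ tokens require $\Omega(n^2/\log^2n)$ binary operations, whichever smooth operations are available.

For a narrow decoder, attention to the entire prefix is only a few smooth gates of small arity. This gives a much larger depth bound. Call a map *piecewise smooth* if it is continuous and agrees at each point with one of finitely many globally smooth maps. Below, a decoder has $L'$ layers of at most $H'$ heads, state and head dimensions at most $D'$ (with $D'\ge2$), and affine input and output maps.

**Corollary 6.2.** *Fix $\rho\ge2$. For all large $n$ and almost every $\theta$, any decoder with piecewise smooth position-wise maps that equals $f_\theta$ on a nonempty open set of length-$n$ inputs satisfies*

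$$
L'H'(D'+1)^{2\rho+1}=\Omega_\rho(n^{2-2/\rho}).
$$

*Hence $D',H'=n^{o(1)}$ implies $L'\ge n^{2-o(1)}$. For $L=3$, depth $O(n^2)$ suffices with $D'$ and $H'$ independent of $n$.*

### 6.2 An Explicit Error Bound

The previous bounds concern vanishing error. A nearly linear depth bound holds at inverse-polynomial error if the decoder's derivatives are polynomially bounded.

**Theorem 6.3.** *For every integer $\rho\ge3$ there is $c>0$ such that, for all large $n$, some two-layer, one-head encoder of dimension $O(\rho)$, with tokens in $[-1,1]^2$, has the following property. Suppose a decoder with smooth position-wise maps satisfies*

$$
L'H'(D'+1)^{\rho+1}\le c\,n^{1-2/\rho}/\log n,
$$

*and the partial derivatives of order $\rho+1$ of its output are bounded on $[-1,1]^{2n}$ by some $\Lambda\ge n$. Then the two outputs differ by at least $c\Lambda^{-\rho}$ at some input in this cube.*

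The encoder itself obeys the derivative bound with $\Lambda=O_\rho(n)$. The proofs for this section are in Appendices A.6 and A.7.

> **Finding 3:** *Three encoder layers can require nearly $n^2$ layers of a small decoder, whatever piecewise smooth MLPs it uses.*

## 7. Discussion

For exact realization, the thesis of Ewer et al. holds for almost every encoder of depth at least three, and Table 1 determines the size of the gap. An efficient variant of ENTP must therefore approximate the encoder or use exceptional weights.

These are bounds in real arithmetic. Theorems 4.2 and 5.1 give each insufficient architecture a positive error, but that error may be extremely small. They do not exclude algorithms whose size grows with the requested accuracy, and fast approximations do exist for attention with bounded entries (Alman & Song, 2023). We do not prove a polynomial depth separation at constant error, and we do not settle the $\operatorname{Count3}$ conjecture. Removing the derivative bound from Theorem 6.3 is a natural next step.

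## A. Notation and Deferred Proofs

### A.1 Notation and Two Lemmas

Functions $g_1,\dots,g_M$ are *independent on* a set $U$ if no nonzero real polynomial in them vanishes throughout $U$. Independence is preserved by passing to a sublist and by invertible linear changes of the list.

For ReLU encoders, a *pattern* $\pi$ replaces each occurrence of ReLU, separately for each prompt and position, by zero or the identity. There are finitely many patterns. Each resulting function $f^\pi_\theta$ is analytic in all weights and real inputs, and at every point $f_\theta$ agrees with one of them. For GELU and SiLU, use the single pattern $f^\pi_\theta=f_\theta$.

**Lemma A.1.** *If $\lambda_1,\dots,\lambda_M\in\mathbb R$ are linearly independent over $\mathbb Q$, then the functions $e^{\lambda_l\zeta}$ are algebraically independent over $\mathbb R(\zeta)$.*

*Proof.* Distinct monomials in these functions are exponentials with distinct rates. In a nontrivial combination with polynomial coefficients, the term of largest rate dominates as $\zeta\to\infty$. ∎

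**Lemma A.2.** *Let $g_1,\dots,g_M:\mathbb R^a\times\mathbb R^b\to\mathbb R$ be analytic. Suppose there are points $\omega_\nu$ and nonzero scalars $c_{\nu,l}$ such that $c_{\nu,l}\,g_l(\omega_\nu,\cdot)\to G_l$ pointwise on a set $U_0$, where $G_1,\dots,G_M$ are independent on $U_0$. Then, for almost every $\omega$, the functions $g_l(\omega,\cdot)$ are independent on every nonempty open set.*

*Proof.* Fix a degree $\Delta$. The monomials of degree at most $\Delta$ in the $G_l$ are linearly independent functions on $U_0$. So there are points of $U_0$ at which their square evaluation matrix is invertible.

Form the same matrix from the $g_l(\omega,\cdot)$. Its determinant is analytic in $\omega$. It is nonzero at $\omega_\nu$ for large $\nu$, because the scalars only multiply its rows by nonzero constants. Hence its zero set has measure zero.

Outside the union of these zero sets over all $\Delta$, no polynomial relation holds on $\mathbb R^b$. By analyticity, none holds on a nonempty open subset. ∎

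### A.2 A Limit of Encoders

By Lemma A.2, it suffices to find one hard function that is a limit of rescaled encoders. Set all MLP weights to zero, so that the pattern is irrelevant. Use ten state coordinates, named

$$
\mathsf{one},\ \mathsf{bos},\ \alpha,\ \gamma,\ z,\ z',\ u,\ v,\ y,\ \mathsf{out}.
$$

The coordinate $\mathsf{one}$ equals $1$ everywhere, and $\mathsf{bos}$ is the indicator of position $0$. All unspecified weights and initial coordinates are zero. The first layer, chosen later, writes only to $u$ and $v$. Denote their resulting values at position $i$ by $u_i$ and $v_i$.

Number the middle-layer heads $s=1,\dots,S$, and choose $\mu_s>0$ and $\delta>0$. Give head $s$ the query $(\mu_su,\ (\log\delta)\,\mathsf{one})$, the key $(v,\ \mathsf{one}-\mathsf{bos})$ and the value $\mathsf{one}-\mathsf{bos}$. Let it write to $y$. At position $i$, it adds

$$
\frac{\delta E_{s,i}}{1+\delta E_{s,i}},
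\qquad\text{where}\quad
E_{s,i}=\sum_{j=1}^me^{\mu_su_i(v_j-v_0)}.
$$

No middle head reads $y$, so these heads do not interact. The last layer averages $y$ uniformly into $\mathsf{out}$, which is the output. As $\delta\to0$,

$$
\frac{m+1}{\delta}\,f_\theta\ \longrightarrow\
F=\sum_{s=1}^S\sum_{i=0}^m\sum_{j=1}^me^{\mu_su_i(v_j-v_0)}. \tag{2}
$$

The left side extends analytically to $\delta=0$. So all derivatives in the $u_i$ and $v_j$ converge as well.

### A.3 Independence over a Finite Vocabulary

Write $\theta=(\theta',\zeta)$, where $\zeta$ is the entry of $W_O$ that carries the first value coordinate of the first head of layer 1 into coordinate $u$.

**Lemma A.3.** *For almost every $\theta'$ and every pattern $\pi$, the functions*

$$
\zeta\mapsto\partial_\zeta^{\,r}f^\pi_{\theta',\zeta}(x),
\qquad x\in V^{\le n},\quad 0\le r<N_{|x|},
$$

*are independent on every nonempty open interval.*

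*Proof.* Choose positive numbers $\mu_1,\dots,\mu_S$, $\beta_0,\dots,\beta_n$, $b_1,\dots,b_n$ that are algebraically independent over $\mathbb Q$. Use the embeddings to set $\alpha_i=\log\beta_i$ and $v_0=\gamma_0=0$, and for $j\ge1$,

$$
v_j=b_j,\qquad \gamma_j=j\log(q+1)+\log x_j.
$$

Give the first head the query $(\alpha,\mathsf{one})$, the key $(\mathsf{bos},\gamma)$ and the value $\mathsf{bos}$. It produces

$$
u_i=\zeta\,\frac{\beta_i}{\beta_i+\kappa(x)},
\qquad \kappa(x)=\sum_{j=1}^{|x|}x_j(q+1)^j.
$$

The positive integers $\kappa(x)$ are distinct for distinct prompts. The limit (2) becomes

$$
F_x(\zeta)=\sum_{s,i,j}e^{\lambda_{x,s,i,j}\zeta},
\qquad
\lambda_{x,s,i,j}=\frac{\mu_sb_j\beta_i}{\beta_i+\kappa(x)},
$$

a sum of $N_{|x|}$ terms.

All these rates, taken over all prompts, are linearly independent over $\mathbb Q$. Indeed, a rational relation would be an identity of rational functions in $\mu,b,\beta$. The coefficient of each monomial $\mu_sb_j$ would vanish separately. Within that coefficient, only the term indexed by $(x,i)$ has a pole along $\beta_i=-\kappa(x)$. So every coefficient of the relation is zero.

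By Lemma A.1, all the exponentials are jointly independent. For each $x$, the derivatives of $F_x$ of orders $0,\dots,N_{|x|}-1$ arise from its exponentials through an invertible Vandermonde matrix. These derivatives are therefore jointly independent too. Apply Lemma A.2 with $\omega=\theta'$ to each pattern. ∎

### A.4 Proof of Theorem 5.1

"Definable" means first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp,\operatorname{erf})$. All our programs and encoders are definable. We use three published facts.

1. **O-minimality** (Wilkie, 1999). Every definable subset of $\mathbb R$ is a finite union of points and intervals.
2. **Definable choice** (van den Dries, 1998, Chapter 6). A definable family of nonempty sets has a definable selection.
3. **Cell decomposition** (van den Dries, 1998, Chapter 7). For any finite $r$ and finitely many definable sets and functions in the plane, there is a finite cylindrical cell decomposition compatible with the sets such that each function is $C^r$ on each cell in its domain.

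Fix $\theta'$ as in Lemma A.3. Fix $\mathcal X$ and a program $C$ whose cost $t$ satisfies

$$
t+PN_n<\sum_{x\in\mathcal X}N_{|x|}. \tag{3}
$$

We show that $C$ matches $f_{\theta',\zeta}$ for only finitely many $\zeta$. This proves the theorem. The set of $\theta$ matched by $C$ is closed, so it then has measure zero by Fubini's theorem, and there are only countably many pairs $(\mathcal X,C)$.

Suppose infinitely many $\zeta$ are matched. By Fact 1, they include an open interval $I$. Shrink $I$ so that the encoder follows one pattern $\pi$ on it, and write $f_x(\zeta)=f^\pi_{\theta',\zeta}(x)$. By Fact 2, there is a definable map $\varphi:I\times(0,1)\to\mathbb R^P$ with

$$
|C_x(\varphi(\zeta,\varepsilon))-f_x(\zeta)|<\varepsilon
\qquad(x\in\mathcal X). \tag{4}
$$

Every gate value is now a definable function of $(\zeta,\varepsilon)$.

**Step 1: A differential field.** Let $\zeta_0$ be the left endpoint of $I$, which we may take to be finite. Call a definable set *large* if, for all $\zeta>\zeta_0$ sufficiently close to $\zeta_0$, it contains $(\zeta,\varepsilon)$ for all sufficiently small $\varepsilon>0$. The threshold on $\varepsilon$ may depend on $\zeta$.

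Large sets are closed under finite intersection. Applying Fact 1 first in $\varepsilon$ and then in $\zeta$ shows that every definable set is large or has a large complement. By Fact 3, every large set contains an open cell

$$
\{\zeta_0<\zeta<\zeta_1,\ 0<\varepsilon<\eta(\zeta)\},
$$

with $\eta$ positive and continuous. We may require any finitely many given definable functions to be $C^r$ and of constant sign on this cell.

Identify two definable functions if they agree on a large set. The resulting classes form a field $\mathbb K\supseteq\mathbb R$, on which $\partial=\partial/\partial\zeta$ is a derivation.

**Step 2: Counting generators.** Let $\mathcal T\subset\mathbb K$ consist of the values of all $\exp$, $\log$ and $\operatorname{erf}$ gates, together with $e^{-u^2}$ for each gate $\operatorname{erf}(u)$. Then $|\mathcal T|\le t$. Let $\mathbb K_r$ be the subfield of elements algebraic over

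$$
\mathbb R\big(\mathcal T,\ \partial^l\varphi_p:\ 0\le l\le r,\ 1\le p\le P\big).
$$

Its transcendence degree over $\mathbb R$ is at most $t+P(r+1)$.

The value $w$ of a semialgebraic gate is algebraic over the field generated by $\mathbb R$ and its arguments $\mathbf u$. To see this, consider the finitely many polynomials $Q(\mathbf u,Y)$ describing the graph of the gate. At each real argument, one of them vanishes at the gate value without vanishing identically in $Y$. Otherwise all their signs would be locally constant in $Y$, and the graph would contain a vertical segment. One polynomial works on a large set, which gives the required equation in $\mathbb K$. By induction along the program, every gate value lies in $\mathbb K_0$.

Next, if $w$ is algebraic over $\mathbb R(\mathbf u)$, differentiating its minimal polynomial gives

$$
\partial w\in\mathbb R(w,\mathbf u,\partial\mathbf u). \tag{5}
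$$

For the other gates,

$$
\partial e^u=e^u\,\partial u,\qquad
\partial\log u=\partial u/u\ \text{ or }\ 0,\qquad
\partial\operatorname{erf}(u)=\tfrac2{\sqrt\pi}e^{-u^2}\partial u.
$$

A second induction along the program shows that the derivative of every gate value, and of every element of $\mathcal T$, lies in $\mathbb K_1$. So the generators used to define $\mathbb K_r$ have derivatives in $\mathbb K_{r+1}$. By (5), $\partial\mathbb K_r\subseteq\mathbb K_{r+1}$.

It follows that all the elements $\partial^r(C_x\circ\varphi)$ with $r<N_{|x|}$ lie in $\mathbb K_{N_n-1}$. By (3), their number exceeds its transcendence degree. Hence some nonzero real polynomial $\Psi$ satisfies

$$
\Psi\Big(\big(\partial^r(C_x\circ\varphi)\big)_{x\in\mathcal X,\ r<N_{|x|}}\Big)=0 \tag{6}
$$

on a large set.

**Step 3: Passing to the limit.** Put $g_x=C_x\circ\varphi-f_x$. By Step 1, there is an open rectangle $J\times(0,\varepsilon_0)$ on which (6) holds, each $g_x$ is $C^{N_n+1}$, and each $\partial^rg_x$ with $r\le N_n+1$ has constant sign.

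We claim that $\partial^rg_x(\cdot,\varepsilon)\to0$ pointwise on $J$ as $\varepsilon\to0$, for every $r<N_n$. For $r=0$, this is (4). Suppose it holds for $r$. Since $\partial^{r+2}g_x$ has constant sign, $\partial^rg_x(\cdot,\varepsilon)$ is convex or concave. Its derivative at a point lies between its left and right difference quotients with any fixed small step. Both quotients tend to zero, which proves the claim for $r+1$.

Letting $\varepsilon\to0$ in (6) gives $\Psi((\partial^rf_x)_{x,r})=0$ on $J$. This contradicts Lemma A.3. ∎

### A.5 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Consider a causal head with scores $s_{ij}$ and values $\mathbf v_j$. Replace it by two unmasked heads with scores $s_{ij}$ and $s_{ij}+(\log2)\mathbf 1[j\le i]$. The added term is an inner product of positional vectors of dimension $n+1$. Append the indicator of position $0$ to each value.

Let the two outputs at position $i$ be $(o_1,t_1)$ and $(o_2,t_2)$, where $t_1,t_2>0$ are the appended coordinates. Then

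$$
\frac{2o_2}{t_2}-\frac{o_1}{t_1}=\sum_{j\le i}e^{s_{ij}-s_{i0}}\mathbf v_j,
\qquad
\frac2{t_2}-\frac1{t_1}=\sum_{j\le i}e^{s_{ij}-s_{i0}}.
$$

Their ratio is the output of the causal head. The two heads write to scratch coordinates. The position-wise map forms the ratio, completes the decoder's layer and clears the scratch coordinates. ∎

**Theorem 4.2, lower bound.** Evaluate the decoder on the tree of all prompts, sharing the states of common prefixes. The last position of a prompt of length $m$ needs $m$ exponentials per head, and all other operations are free. Theorem 5.1 gives

$$
A\sum_{m=1}^nmq^m\ \ge\ S\sum_{m=1}^nm(m+1)q^m-PSn(n+1).
$$

The mean of $m$ under weights $q^m$ is at least $n-1$, and multiplying the weights by $m$ cannot decrease it. Thus $\sum m(m+1)q^m\ge n\sum mq^m$. Dividing by $\sum mq^m\ge nq^n$ proves the inequality. The special case follows because $A$ is an integer.

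**Theorem 4.2, upper bound.** Give each position a one-hot positional vector in $\mathbb R^{n+1}$. A first position-wise map places the embedding of position $j$ in the $j$-th of $n+1$ slots. After one uniform head and multiplication by $m+1$, position $m$ holds all the embeddings of its prefix.

That position now simulates the encoder on its prefix. For each encoder layer, head and row, its position-wise map computes the vector of scores. One decoder head uses this vector as its query, with the one-hot vectors as keys and values. The head returns exactly the required softmax row over $0,\dots,m$. Rows with index above $m$ are ignored. The rest of the encoder layer is semialgebraic. The total number of heads is $LH(n+1)+1$. ∎

### A.6 Proofs of Theorem 6.1 and Corollary 6.2

**Lemma A.4.** *In a smooth circuit with $\mathrm{wt}_r\le M$, where $M\ge1$, every output derivative of order between $1$ and $r$ is a polynomial of degree at most $rM$ in one common list of at most $M$ quantities. The polynomials depend only on the wiring and the linear parts of the affine gates.*

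*Proof.* List the partial derivatives, up to order $r$, of every non-affine gate, evaluated at that gate's arguments. There are at most $M$ of them. The chain rule expresses each output derivative as a polynomial in this list. By induction, a derivative of order $j\ge1$ of the $l$-th non-affine gate has degree at most $1+j(l-1)\le jl$. There are at most $M$ such gates. ∎

**Lemma A.5.** *Fix the first $n-k$ tokens of a decoder with smooth position-wise maps. Its output is computed from the last $k$ tokens by a smooth circuit with*

$$
\mathrm{wt}_r\le6k^2L'H'(D'+1)^{r+1}.
$$

*The wiring and the linear parts of the affine gates do not depend on the prefix.*

*Proof.* By causality, all prefix states are constants. Consider one head at one of the last $k$ positions. The contributions of the prefix to its numerator and denominator are at most $D'+1$ smooth functions of the query. Each of at most $k$ further positions requires $2D'$ products and one exponential. Normalization requires $D'$ divisions. This is at most $5kD'$ gates.

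Each position-wise map requires $D'$ gates. In total there are at most $6k^2L'H'D'$ non-affine gates. Each has arity at most $D'$, and so has weight at most $(D'+1)^r$. ∎

**Theorem 6.1.** We find $n(n+1)$ independent derivatives of order $2\rho$.

Use the encoder of Appendix A.2 with $m=n$, and choose $\mu,\beta,b$ as in Lemma A.3. Set the prefix tokens to zero. Let token $n-k+t$ carry variables $z_t,z'_t$ in coordinates $z,z'$. Use the positional embeddings to set $\alpha_i=\log\beta_i$, to set the initial $v$-coordinate to $b_j$ (with $b_0=0$), and to set $\gamma_{n-k+t}=2^t$. At all other positions, $\gamma=0$.

The first head has scores $\alpha_i\gamma_j$ and adds the value $(z,z')$ to $(u,v)$. Thus

$$
u_i=\langle w_i,z\rangle,\qquad v_j=b_j+\langle w_j,z'\rangle,
\qquad
w_{it}=\frac{\beta_i^{2^t}}{n-k+1+\sum_{l=1}^k\beta_i^{2^l}}.
$$

Choose distinct $\rho$-element subsets $I_0,\dots,I_n$ of $\{1,\dots,k\}$. Write $w^I=\prod_{t\in I}w_t$ and $\partial_z^I=\prod_{t\in I}\partial_{z_t}$. For $0\le a\le n$ and $1\le a'\le n$, the limit (2) satisfies

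$$
\partial_z^{I_a}\partial_{z'}^{I_{a'}}F
=\sum_{i=0}^n\sum_{j=1}^n w_i^{I_a}(w_j-w_0)^{I_{a'}}\,G(u_i,v_j-v_0). \tag{7}
$$

Here

$$
G(u,v)=\partial_u^\rho\partial_v^\rho\sum_se^{\mu_suv}
=\sum_s\mu_s^\rho R(\mu_suv)e^{\mu_suv},
$$

and $R$ is a monic polynomial of degree $\rho$.

Up to row scaling, the matrix $(w_i^{I_a})$ is $(\beta_i^{\ell_a})$, with distinct exponents $\ell_a=\sum_{t\in I_a}2^t$. It is invertible, because a nonzero polynomial with at most $n+1$ terms has at most $n$ positive roots by Descartes' rule of signs. For the same reason, $(w_j^{I_{a'}})_{j,a'\ge1}$ is invertible. Since $w_0\to0$ as $\beta_0\to0$, multiplying $\beta_0$ by a small positive rational makes $((w_j-w_0)^{I_{a'}})$ invertible too. So (7) is an invertible linear change of the functions $G(u_i,v_j-v_0)$.

Restrict to the line $z=(\zeta,0,\dots,0)$, $z'=0$. These functions become

$$
\sum_s\mu_s^\rho R(\lambda_{sij}\zeta)e^{\lambda_{sij}\zeta},
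\qquad \lambda_{sij}=\mu_sw_{i1}b_j.
$$

Each $w_{i1}$ is a nonconstant rational function of $\beta_i$ over $\mathbb Q$. Hence the numbers $\mu_s,w_{i1},b_j$ are algebraically independent, and the rates are linearly independent over $\mathbb Q$. The displayed functions are nonzero linear forms over $\mathbb R(\zeta)$ in disjoint sets of exponentials. By Lemma A.1, they are independent.

Apply Lemma A.2 with $\omega$ consisting of $\theta$ and the prefix. For almost every $\omega$ and every pattern, the corresponding $n(n+1)$ derivatives of $f^\pi_\theta$ are independent on every nonempty open set.

Now suppose a smooth circuit computes $f_\theta$ on an open set. Finitely many closed sets $\{f_\theta=f_\theta^\pi\}$ cover that set, so one of them has interior in it. If $\mathrm{wt}_{2\rho}<n(n+1)$, Lemma A.4 expresses the $n(n+1)$ derivatives as polynomials in fewer variables. Such polynomials are algebraically dependent, a contradiction. ∎

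**Corollary 6.2, lower bound.** Take $k=\lceil\rho(n+1)^{1/\rho}\rceil$, so that $\binom k\rho\ge(k/\rho)^\rho\ge n+1$. For almost every $\theta$, Fubini's theorem provides a prefix from the given open set to which Theorem 6.1 applies. Shrink the open set of suffixes until each position-wise map uses one smooth piece at each position. This is possible because the choices of pieces give a finite closed cover. Lemma A.5 then gives

$$
6k^2L'H'(D'+1)^{2\rho+1}\ge n(n+1).
$$

**Corollary 6.2, upper bound.** Each position keeps its index and its initial state $h_j^0$. The last position obtains $\sum_jh_j^0$ from a uniform head.

For a chosen $i$, a smooth position-wise map writes the key $(\log2)\mathbf 1[j=i]$ by polynomial interpolation in $j$. A head then returns $(h_i^0+\sum_jh_j^0)/(n+2)$, from which $h_i^0$ is recovered. Using $h_i^0$ to form queries, the last position evaluates row $i$ of the first encoder layer. So any first-layer state takes $O(1)$ decoder layers.

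A loop over $j$ computes any second-layer state in $O(n)$ layers. For each head, the loop keeps a running weighted average and the logarithm of its normalizer, and both have smooth updates. A further loop over $i$ computes the last row of the third layer. The total depth is $O(n^2)$, and the number of registers does not depend on $n$. ∎

### A.7 Proof of Theorem 6.3

We use Warren's theorem (1968): if $m\ge M$, then $m$ real polynomials of degree at most $\Delta$ in $M$ variables take at most $(4e\Delta m/M)^M$ sign patterns in $\{-1,1\}^m$.

**The encoder.** Let $k=\lceil\rho n^{1/\rho}\rceil$ and $m=n-k$. Choose distinct $\rho$-element subsets $I_1,\dots,I_m$ of $\{1,\dots,k\}$. Consider inputs whose first $m$ tokens are $(\chi_i,0)$ with $\chi_i=\pm1$, and whose last $k$ tokens are $(0,z_t)$.

The first layer performs sparse averaging, as in Sanford et al. (2023). Label position $m+t$ by $t$ and positions $0,\dots,m$ by $0$. A position with label $t$ has key $(1,t,\dots,t^{2\rho})$. Position $i\in\{1,\dots,m\}$ has the query giving the score $-\tau\prod_{t'\in I_i}(t-t')^2$. Every other position uses the score $-\tau t^2$. The value is $\rho$ times the second token coordinate, and is written to $u$. On our inputs, as $\tau\to\infty$, $u_i$ tends to $\sum_{t\in I_i}z_t$ for $1\le i\le m$, and to $0$ otherwise.

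The second layer has scores $u_j+(\log\delta)\mathbf 1[j\ne0]$ and uses the first token coordinate as its value. The readout multiplies by $1/\delta$. As $\tau\to\infty$ and $\delta\to0$, the output converges, with all derivatives, to

$$
F_\chi(z)=\sum_{i=1}^m\chi_i\exp\Big(\sum_{t\in I_i}z_t\Big).
$$

This function satisfies $\partial^{I_i}F_\chi(0)=\chi_i$. Fix $\tau$ and $\delta\le1/n$ so that the encoder output $f_\chi$ has $\chi_i\,\partial^{I_i}f_\chi(0)\ge3/4$ for all $\chi$ and $i$. Each $u_j$ is a linear form of $\ell_1$-norm at most $\rho$ in the input. Hence the encoder's derivatives of order $\rho+1$ are $O_\rho(n)$ throughout the cube.

**Approximation determines signs.** Let $g_\chi(z)$ be the decoder's output minus $f_\chi(z)$, and suppose $|g_\chi|\le\eta$ on $[0,1]^k$ for all $\chi$. The derivatives of $g_\chi$ of order $\rho+1$ are bounded by some $\Lambda'=O_\rho(\Lambda)$ with $\Lambda'\ge1$. The mixed difference of $g_\chi$ with step $h$ in the coordinates $I_i$ is the integral of $\partial^{I_i}g_\chi$ over $[0,h]^\rho$. Therefore

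$$
|\partial^{I_i}g_\chi(0)|\le(2/h)^\rho\eta+\rho\Lambda'h.
$$

Take $h=1/(4\rho\Lambda')$. If $\eta\le c\Lambda^{-\rho}$ for a small enough $c$, the right side is at most $1/2$. The decoder's derivative $\partial^{I_i}$ at $z=0$ then has sign $\chi_i$.

**Counting signs.** Put $M=6k^2L'H'(D'+1)^{\rho+1}$. By hypothesis, $M=O_\rho(cn/\log n)$, so $M\le m$ for small $c$. By Lemmas A.4 and A.5, these $m$ derivatives are fixed polynomials of degree at most $\rho M$ in $M$ quantities, and only the quantities depend on $\chi$. The polynomials take all $2^m$ sign patterns. Warren's theorem gives

$$
2^m\le(4e\rho m)^M,
$$

so $M=\Omega_\rho(n/\log n)$. This is a contradiction for sufficiently small $c$. ∎
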